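# Finite length of inertial iterations for nonexpansive mappings and inclusion problems: a dichotomy for finite-dimensional normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the finite-dimensional real normed spaces in which the summability hypothesis of inertial methods holds automatically. Consider the Krasnosel'skii–Mann iteration with constant relaxation $\lambda\in(0,1)$ and constant inertia $\theta\in[0,1)$, where $4\theta\le(1-\lambda)(1+\theta)^2$. Suppose that no Euclidean plane in the space is the range of a norm-one projection. Then, for every single-valued nonexpansive self-mapping of the space with a fixed point, the iterates have finite length and their steps are $o(1/n)$. This covers $\ell_p^d$ for $p\ne2$ and all polyhedral norms. In every other finite-dimensional space, some such mapping has an iteration whose steps are not $s$-summable for any $s<2$. We apply the positive result to inertial forward–backward splitting. Under the same hypotheses on the space and the mapping, we also show that unrelaxed iterations approach periodic orbits of bounded period.

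**Keywords** Inertial method · Nonexpansive mapping · Finite length · Asymptotic regularity · Inclusion problem · Norm-one projection

**Mathematics Subject Classification** 47H09 · 47J26 · 47H06 · 46B20

## 1 Introduction

Let $X$ be a real normed space of finite dimension $d$, and let $K\subset X$ be closed and convex. A mapping $N:K\to K$ is *nonexpansive* if $\|Nx-Ny\|\le\|x-y\|$ for all $x,y\in K$. Its fixed point set is written $F(N)$. For $\lambda\in(0,1)$, the mapping $(1-\lambda)I+\lambda N$ is called *$\lambda$-averaged*.

The Krasnosel'skii–Mann iteration is
$$x_{n+1}=(1-\lambda)x_n+\lambda Nx_n. \tag{1.1}$$
Ishikawa (1976) showed that its steps tend to zero when it is bounded. Baillon and Bruck (1996) obtained the order $n^{-1/2}$; see also Cominetti et al. (2014). Bravo and Cominetti (2018) proved that the resulting bound is sharp over the class of all normed spaces. Anchored iterations reach the order $1/n$ (Sabach and Shtern 2017), but neither order is summable.

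For $K=X$, adding an inertial term gives
$$\begin{cases}y_n=x_n+\theta(x_n-x_{n-1}),\\ x_{n+1}=(1-\lambda)y_n+\lambda Ny_n,\quad n\ge1.\end{cases}\tag{1.2}$$
Alvarez and Attouch (2001) analysed the inertial proximal method in Hilbert spaces under the condition
$$\sum_n\theta_n\|x_n-x_{n-1}\|^2<\infty. \tag{1.3}$$
They showed that this condition holds by itself for a constant parameter below $1/3$.

Cholamjiak et al. (2018) sought a fixed point of a quasi-nonexpansive multivalued mapping $T$ that also solves $0\in Ax+Bx$. With $J_r^B=(I+rB)^{-1}$, their first scheme reads
$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n\in\alpha_ny_n+(1-\alpha_n)Ty_n,\\ x_{n+1}=\beta_nz_n+(1-\beta_n)J_{r_n}^B(I-r_nA)z_n.\end{cases}\tag{1.4}$$
Their theorems assume the stronger condition
$$\sum_n\theta_n\|x_n-x_{n-1}\|<\infty, \tag{1.5}$$
which they enforce by reducing $\theta_n$ during the run. Their setting is a Hilbert space, but (1.5) and their splitting estimates, taken from López et al. (2012), make sense for other norms.

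For constant positive inertia, (1.5) says that the iterates have finite length. Finite length is known for the proximal and proximal gradient methods of convex minimization in Euclidean spaces (Daniilidis et al. 2015; Böhm and Daniilidis 2020). Those proofs use the objective function. Even with a convex objective, the critical Nesterov flow can have infinite length (Ryu 2026).

We ask in which spaces the length is finite for *all* nonexpansive mappings with a fixed point. Call $X$ **rotation-free** if no subspace isometric to the Euclidean plane is the range of a linear projection of norm one. This condition goes back to Lyubich (1970), who studied the boundary spectrum of linear contractions. Fix $\lambda\in(0,1)$ and $\theta\in[0,1)$ with
$$4\theta\le(1-\lambda)(1+\theta)^2. \tag{1.6}$$
We prove the following alternative.

* If $X$ is rotation-free, every sequence (1.2) with $F(N)\neq\emptyset$ has finite length and satisfies $\|x_{n+1}-x_n\|=o(1/n)$.
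* Otherwise, some such sequence satisfies $\sum\|x_{n+1}-x_n\|^s=\infty$ for every $s\in(0,2)$.

Thus either the exponent $1$ of (1.5) is always available, or no exponent below the $2$ of (1.3) is. To our knowledge, the first assertion is new even for $\theta=0$. It uses no objective function, error bound or smoothness. Its constants depend on $X$ and are not explicit.

As a consequence, orbits of nonexpansive self-mappings of a rotation-free space with a fixed point approach periodic orbits. Lemmens and van Gaans (2009) proved this under the additional assumption of strict convexity. It is also known for polyhedral norms; see Lemmens and Nussbaum (2012).

The proof has three parts. We first show that linear dissipative systems in a rotation-free space are less sensitive to a change of speed than the general square-root bound allows. Differentiating a Yosida approximation in its parameter transfers this gain to nonlinear mappings. A comparison across scales then bounds the length. Throughout, $N$ and $T$ are single-valued and nonexpansive, and the parameters are constant.

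## 2 Preliminaries and lemmas

We write $|\cdot|$ for the Euclidean norm of $\mathbb R^k$ and for the associated matrix norm. The Euclidean unit ball is $\mathbb B$. The letter $C$ denotes constants that may change from line to line.

**Lemma 2.1** (cf. Lyubich 1970) *Let $X$ be rotation-free and let $E$ be the range of a norm-one projection. If $\Omega:E\to E$ is linear and $e^{t\Omega}$ is an isometry for every real $t$, then $\Omega=0$.*

*Proof* Otherwise the closure of $\{e^{t\Omega}\}$ is a nontrivial torus. It therefore contains a nontrivial $2\pi$-periodic group of isometries $R_t$. Let $m\ge1$ be the highest frequency of this group. The operator
$$\frac1{2m}\sum_{l=0}^{2m-1}(-1)^lR_{l\pi/m}$$
is a norm-one projection onto the subspace of frequency $m$. The rule $e^{it}x=R_{t/m}x$ makes that subspace a complex normed space. By the complex Hahn–Banach theorem, it has a norm-one projection onto a complex line. Such a line is a Euclidean plane, a contradiction. □

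**Lemma 2.2** *If $X$ is rotation-free, so is $X\times X$ with the maximum norm.*

*Proof* Suppose that linear maps $V=(V_1,V_2):\mathbb R^2\to X\times X$ and $Q(x_1,x_2)=Q_1x_1+Q_2x_2$ have norm one and satisfy $QV=I$. For $|e|=1$,
$$1=\sum_i\langle e,V_i^*Q_i^*e\rangle\le\sum_i\|Q_i^*e\|\le1.$$
Equality forces $V_i^*Q_i^*e=\|Q_i^*e\|e$. Since every vector is an eigenvector, $Q_iV_i=c_iI$ with $c_i=\|Q_i\|$ and $c_1+c_2=1$. If $c_i>0$, then $V_i$ is an isometry and $V_iQ_i/c_i$ is a norm-one projection onto its range, a contradiction. □

**Lemma 2.3** *Let $X$ be rotation-free, $1\le k\le d$ and $c>0$. There are $\eta,C>0$ with the following property. Let $W:\mathbb R^k\to X$ be linear, and suppose that $\nu(u)=\|Wu\|$ satisfies $c|u|\le\nu(u)\le|u|$. If $W(\mathbb R^k)$ is the range of a projection of norm at most $1+\eta$, then every $k\times k$ matrix $\Omega$ satisfies*
$$|\Omega|\le C\int_{\mathbb B}|\langle\nabla\nu(u),\Omega u\rangle|\,du.$$

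*Proof* Otherwise there are convergent sequences $W_i\to W$, $P_i\to P$ and $\Omega_i\to\Omega$ for which the integrals tend to zero. Here $|\Omega_i|=1$, and $P_i$ projects onto the range of $W_i$ with $\|P_i\|\to1$. Then $P$ is a norm-one projection onto the range of $W$.

Gradients of convergent convex functions converge almost everywhere. Fatou's lemma and homogeneity give $\langle\nabla\nu(u),\Omega u\rangle=0$ almost everywhere in $\mathbb R^k$. By Fubini's theorem, $t\mapsto\nu(e^{t\Omega}u)$ is constant for almost every $u$, and hence for all $u$. This contradicts Lemma 2.1. □

**Lemma 2.4** (Miyadera and Ôharu 1970) *Let $T:K\to K$ be nonexpansive. The equation $\dot y=Ty-y$ defines a semigroup of nonexpansive mappings $S(t):K\to K$, and*
$$\|S(n)x-T^nx\|\le\sqrt n\,\|x-Tx\|\qquad(x\in K,\ n\in\mathbb N).$$

Since the semigroup is nonexpansive, each trajectory has nonincreasing speed. The formula $S(t)x=e^{-t}x+\int_0^te^{r-t}TS(r)x\,dr$ shows that $S(t)$ is $(1-e^{-t})$-averaged.

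For an orbit $x_n=T^nx_0$ we put $\delta_n=\|x_{n+1}-x_n\|$. For each $h$, the sequence $\|x_{n+h}-x_n\|$ is nonincreasing in $n$. The next lemma is a variant of the estimates of Ishikawa (1976) and Baillon and Bruck (1996).

**Lemma 2.5** *For an orbit of a $\lambda$-averaged mapping and integers $h,n\ge1$,*
$$\delta_n\le\frac{\|x_h-x_0\|}{h}+\frac{h^2\delta_0}{\lambda(1-\lambda)n}.$$

*Proof* Put $z_j=Nx_j$. Then
$$\begin{aligned}\|x_{j+i+1}-x_j\|&\le(1-\lambda)\|x_{j+i}-x_j\|+\lambda\|z_{j+i}-x_j\|,\\ \|z_{j+i+1}-x_{j+1}\|&\le(1-\lambda)\|z_{j+i+1}-x_j\|+\lambda\|x_{j+i+1}-x_j\|.\end{aligned}$$
Let $a_i$ and $b_i$ be the means of $\|x_{j+i}-x_j\|$ and $\|z_{j+i}-x_j\|$ over $0\le j<n$. Set $c_i=b_i-a_i$ and $\varepsilon=h\delta_0/(\lambda n)$. For $i<h$ we have $\|z_i-x_0\|\le n\varepsilon$, so averaging gives
$$a_{i+1}-a_i\le\lambda c_i,\qquad b_{i+1}-b_i\ge\lambda c_{i+1}-\varepsilon.$$
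Subtraction yields $c_{i+1}\ge c_i-\varepsilon/(1-\lambda)$. Since $\lambda c_0\ge\delta_n$, it follows that
$$b_h-b_0\ge h\Big(\delta_n-\frac{h\varepsilon}{1-\lambda}\Big).$$
Finally, $b_h-b_0\le\|x_h-x_0\|$, because $\|z_{j+h}-z_j\|\le\|x_h-x_0\|$. □

When all $e_t$ vanish, the last lemma is the theorem of Stepanov and Teplitskaya (2017) on self-contracted curves. Related perturbed versions appear in Daniilidis et al. (2019) and Durand-Cartagena and Tyson (2025). Our proof adapts an idea of Zolotov (2018).

**Lemma 2.6** *Every finite-dimensional $X$ has a constant $C_X$ with the following property. If $p_0,\dots,p_n\in X$ and $e_t\ge0$ satisfy*
$$\|p_t-p_i\|\le\|p_{t+1}-p_i\|+e_t\qquad(0\le i\le t<n),$$
*then $\sum_t\|p_{t+1}-p_t\|\le C_X\big(\|p_n-p_0\|+\sum_te_t\big)$.*

*Proof* Put
$$\ell(s,t)=\sum_{s\le i<t}\|p_{i+1}-p_i\|,\qquad b(s,t)=\|p_t-p_s\|+\sum_{s\le i<t}e_i.$$
The function $b(s,\cdot)$ is nondecreasing. Hence $p_s,\dots,p_t$ lie within $b(s,t)$ of $p_s$, and $b(s',t')\le3b(s,t)$ whenever $[s',t']\subset[s,t]$.

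Call a set of indices *bent* if all its triples $i<j<k$ satisfy
$$\|p_k-p_i\|<\|p_j-p_i\|+\tfrac12\|p_k-p_j\|.$$
Partition the unit sphere into $m$ sets of diameter at most $1/2$. Colour each pair $i<j$ by the set containing the direction of $p_j-p_i$, arbitrarily if this vector is zero. In a bent set, $(i,j)$ and $(j,k)$ have different colours. The sets of colours entering different indices are therefore distinct, so a bent set has at most $2^m$ elements.

We prove the following claim by downward induction on $r$. *If $\Gamma\subset[0,s)$ has $r$ elements and $\Gamma\cup\{j\}$ is bent for all $j\in[s,t]$, then $\ell(s,t)\le C_rb(s,t)$.* The claim is vacuous for $r=2^m$, and $r=0$ gives the lemma.

Set $s_0=s$. While $s_i<t$, let $s_{i+1}$ be the first $j\in(s_i,t]$ for which $\Gamma\cup\{s_i,j\}$ is not bent, or $t$ if there is none. The induction hypothesis applies to $\Gamma\cup\{s_i\}$ on the indices strictly between $s_i$ and $s_{i+1}$. Adding the two end steps gives
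$$\ell(s_i,s_{i+1})\le(3C_{r+1}+3)\,b(s_i,s_{i+1}).$$
For every piece except possibly the last, a triple $(g,s_i,s_{i+1})$ with $g\in\Gamma$ violates the defining inequality. Thus
$$\|p_{s_{i+1}}-p_{s_i}\|\le2\sum_{g\in\Gamma}\big(b(g,s_{i+1})-b(g,s_i)\big).$$
These bounds sum to at most $2r\,b(s,t)$. The last chord is at most $2b(s,t)$, and the errors sum to at most $b(s,t)$. We may take $C_r=(2r+3)(3C_{r+1}+3)$. □

## 3 Main results

We begin with a linear estimate. Let $M(t)$, $0\le t\le\tau$, be a continuous family of linear operators on $X$ with $\|M(t)\|\le1$. Let $U(t,s)$ be the evolution operator of $\dot w=(M(t)-I)w$, and put
$$D(t,s)=\int_s^tU(t,r)(M(r)-I)U(r,s)\,dr.$$
For $h=t-s>0$, let $\pi_l=e^{-h}h^l/l!$. Let $Q_l$ be the mean of $M(r_l)\cdots M(r_1)$ over $s<r_1<\dots<r_l<t$, with $Q_0=I$. Then $\|Q_l\|\le1$ and
$$U(t,s)=\sum_{l\ge0}\pi_lQ_l,\qquad D(t,s)=\sum_{l\ge0}\pi_l(l-h)Q_l. \tag{3.1}$$
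The first formula is the Peano–Baker series. For the second, multiply $M-I$ by a scalar and differentiate in that scalar at $1$.

In particular, $\|U(t,s)\|\le1$ and $\|D(t,s)\|\le\sqrt h$ in every space. In a rotation-free space the exponent $1/2$ can be lowered.

**Lemma 3.1** *Let $X$ be rotation-free. There are $a\in(0,1/2)$ and $C$, depending only on $X$, such that $\|D(\tau,0)\|\le C(2+\tau)^a$.*

*Proof* For $1\le k\le d$, put
$$s_k(U)=\max_{\dim E=k}\ \min_{x\in E,\ \|x\|=1}\|Ux\|,$$
and set $s_0=1$, $s_{d+1}=0$. We prove the following statement by downward induction.

$(S_k)$ *There is $a_k\in[0,1/2)$ such that, for each $c\in(0,1]$, the inequality $s_k(U(\tau,0))\ge c$ implies $\|D(\tau,0)\|\le C(2+\tau)^{a_k}$ with $C=C(X,c)$.*

Statement $(S_{d+1})$ is vacuous, and $(S_0)$ gives the lemma. Assume $(S_{k+1})$, let $s_k(U(\tau,0))\ge c$, and put
$$a'=a_{k+1},\qquad \Lambda=2+\tau,\qquad \kappa=d/c,\qquad \varepsilon=1/(5\kappa).$$

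**Step 1** Divide the time interval into blocks.

Set $t_0=0$. Let $t_j$ be the least $t\in[t_{j-1}+1,\tau]$ with $s_{k+1}(U(t,t_{j-1}))\le\varepsilon$, or $\tau$ if there is none. Stop at $t_n=\tau$, so that $n\le1+\tau$. Write
$$h_j=t_j-t_{j-1},\quad \Lambda_j=2+h_j,\quad U_j=U(t_j,t_{j-1}),\quad D_j=D(t_j,t_{j-1}).$$
Either $h_j\le1$ or, by continuity, $s_{k+1}(U_j)\ge\varepsilon$. Therefore
$$\|D_j\|\le C\Lambda_j^{a'}. \tag{3.2}$$
Moreover,
$$D(\tau,0)=\sum_{j=1}^nU(\tau,t_j)D_jU(t_{j-1},0). \tag{3.3}$$
If $k=0$, then $\|U_j\|\le1/2$ for $j<n$, and (3.2)–(3.3) prove $(S_0)$. Assume from now on that $k\ge1$.

**Step 2** Separate the $k$ persistent directions.

This is the usual passage from a gap in singular values to a dominated splitting; compare Bochi and Gourmelon (2009). By John's theorem, there is a linear $W_0:\mathbb R^k\to X$ such that $W_j=U(t_j,0)W_0$ and $\nu_j(u)=\|W_ju\|$ satisfy
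$$|u|\ge\nu_0(u)\ge\dots\ge\nu_n(u)\ge c|u|/\sqrt d.$$
The Hahn–Banach theorem gives a left inverse $Z_n:X\to\mathbb R^k$ of $W_n$ with $\|Z_n\|\le\kappa$. Put $Z_j=Z_nU(\tau,t_j)$. Then
$$Z_jW_j=I,\qquad Z_jU_j=Z_{j-1},\qquad \|Z_j\|\le\kappa.$$

Let $j<n$ and $0\ne f\in\ker Z_{j-1}$. Since $s_{k+1}(U_j)\le\varepsilon$, some unit vector $x=W_{j-1}u+\beta f$ satisfies $\|U_jx\|\le\varepsilon$. Then $|u|=|Z_jU_jx|\le1/5$. It follows that $\|\beta f\|\ge4/5$ and $\|\beta U_jf\|\le2/5$.

Thus $U_j$ maps $\ker Z_{j-1}$ into $\ker Z_j$ with norm at most $1/2$. Consequently,
$$\|U(t_j,t_i)-W_jZ_i\|\le4\kappa\,2^{i-j}\qquad(0\le i\le j\le n). \tag{3.4}$$

**Step 3** Discard a logarithmic number of blocks.

Take $\eta$ from Lemma 2.3 with $c/\sqrt d$ in place of $c$, and let $\eta'=\eta/(1+\kappa)$. Let $m$ be the least positive integer with
$$\rho:=4\kappa2^{-m}\le\min\{\eta',\Lambda^{-2}\}.$$
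Then $m\le C\log\Lambda$, and (3.4) gives
$$\nu_{j+m}(Z_jx)\le(1+\rho)\|x\|\qquad(j+m\le n). \tag{3.5}$$
For $m<j\le n-2m$, set $\gamma_j=\int_{\mathbb B}(\nu_{j-1}-\nu_{j+2m})\,du$. By telescoping, $\sum\gamma_j\le Cm$.

Call such an index *good* if $\nu_{j-1}-\nu_{j+2m}\le\eta'$ on $\mathbb B$. This difference is nonnegative and $2$-Lipschitz. If it exceeds $\eta'$ somewhere, then $\gamma_j$ exceeds a fixed positive constant. So all but $Cm$ of the indices $1,\dots,n$ are good. By (3.2), the others contribute at most $Cm\Lambda^{a'}$ to (3.3).

For good $j$, put $\Omega_j=Z_jD_jW_{j-1}$. By (3.4), the $j$th term of (3.3) differs from $W_n\Omega_jZ_0$ by at most $C\rho\sqrt\Lambda$. Hence
$$\|D(\tau,0)\|\le Cm\Lambda^{a'}+C\sum_{j\text{ good}}|\Omega_j|. \tag{3.6}$$

**Step 4** Estimate the good blocks.

Let $j$ be good and put $\nu=\nu_{j+m}$. By (3.5),
$$\|W_{j+m}Z_{j+m}x\|\le\nu_{j+2m}(Z_{j+m}x)+\eta'\kappa\|x\|\le(1+\eta)\|x\|.$$
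So Lemma 2.3 applies to $\nu$.

Expand $U_j$ and $D_j$ as in (3.1). At a point $u\in\mathbb B$ where $\nu$ is differentiable, define
$$\varphi_l=(1+\rho)\nu_{j-1}(u)-\langle\nabla\nu(u),Z_jQ_lW_{j-1}u\rangle.$$
Inequality (3.5) shows that $0\le\varphi_l\le4$. Since $Z_jU_jW_{j-1}=I$ and $\sum\pi_l(l-h_j)=0$, we have
$$\sum_l\pi_l\varphi_l=(1+\rho)\nu_{j-1}(u)-\nu(u),\qquad \sum_l\pi_l(l-h_j)\varphi_l=-\langle\nabla\nu(u),\Omega_ju\rangle.$$
The fourth central Poisson moment is $h_j+3h_j^2$. Hölder's inequality therefore yields
$$|\langle\nabla\nu(u),\Omega_ju\rangle|\le C\Lambda_j^{1/2}\big(\rho+\nu_{j-1}(u)-\nu(u)\big)^{3/4}.$$
Integrating and using Lemma 2.3 and Jensen's inequality, we obtain
$$|\Omega_j|\le C\Lambda_j^{1/2}(\rho+\gamma_j)^{3/4}.$$
By (3.2), we also have $|\Omega_j|\le C\Lambda_j^{a'}$. The geometric mean of these bounds, with weights $5/6$ and $1/6$, is
$$|\Omega_j|\le C\Lambda_j^{b}(\rho+\gamma_j)^{5/8},\qquad b=\frac5{12}+\frac{a'}6\in\Big[\frac5{12},\frac12\Big).$$
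The numbers $\rho+\gamma_j$ are bounded and $1-b<5/8$. Hence
$$\sum_{j\text{ good}}|\Omega_j|\le C\Big(\sum_j\Lambda_j\Big)^b\Big(\sum_{j\text{ good}}(\rho+\gamma_j)\Big)^{1-b}\le Cm\Lambda^b.$$
Since $a'\le b$ and $m\le C\log\Lambda$, inequality (3.6) proves $(S_k)$ with any $a_k\in(b,1/2)$. □

Now let $T:K\to K$ be nonexpansive and put $G=I-T$. For $\mu\ge1$, let $J_\mu x$ be the unique solution of
$$z=\mu^{-1}x+(1-\mu^{-1})Tz.$$
The mapping $J_\mu$ is nonexpansive, and
$$G_\mu:=GJ_\mu=\mu^{-1}(I-TJ_\mu)$$
is the Yosida approximation of $G$ with index $\mu-1$. We have $\|G_\mu x\|\le\|Gx\|$, because
$$\mu\|G_\mu x\|\le\|Gx\|+\|x-J_\mu x\|=\|Gx\|+(\mu-1)\|G_\mu x\|.$$
Let $S_\mu(t)$ be the semigroup of $\dot y=-G_\mu y$. By the comments after Lemma 2.4, $S_\mu(\mu)$ is $(1-e^{-1})$-averaged and moves $x$ by at most $\mu\|Gx\|$.

**Lemma 3.2** *Let $X$ be rotation-free and let $K$ have nonempty interior. With $a$ as in Lemma 3.1, there is $C=C(X)$ such that, for $x\in K$ and every integer $n\ge\mu\ge1$,*
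$$\|T^nx-S_\mu(n)x\|\le\big(\sqrt n+C\mu^{1-a}n^a\big)\|x-Tx\|.$$

*Proof* Suppose first that $T$ extends to a smooth nonexpansive map from a neighbourhood $\{x:\operatorname{dist}(x,K)<r\}$ into $K$. By the implicit function theorem, $G_\mu x$ is smooth in $(\mu,x)$. Differentiating $G_\mu(z+(\mu-1)Gz)=Gz$ in $\mu$ gives the classical identity
$$\partial_\mu G_\mu x=-G_\mu'(x)G_\mu x.$$

Put $y=S_\mu(t)x$, $v=\partial_ty$ and $w=\partial_\mu y$. Let
$$H(t)=-G_\mu'(y)=\mu^{-1}\big((TJ_\mu)'(y)-I\big).$$
Then
$$\dot v=Hv,\qquad \dot w=Hw+Hv,\qquad w(0)=0.$$
Rescale time by $\mu$ and take $M=(TJ_\mu)'(y)$. Variation of constants gives $w(t)=D(t/\mu,0)v(0)$. By Lemma 3.1,
$$\|\partial_\mu S_\mu(n)x\|\le C(n/\mu)^a\|Gx\|\qquad(1\le\mu\le n).$$
Integration in $\mu$, together with Lemma 2.4 for $S_1$, proves the estimate.

In general, choose a smooth probability density $\varphi$ with compact support in the interior of $K$. The mappings
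$$T^\varepsilon x=\int T((1-\varepsilon)x+\varepsilon z)\varphi(z)\,dz$$
are of the kind just treated. They converge to $T$ uniformly on bounded subsets of $K$. So do the corresponding $J_\mu$, since
$$\|J_\mu^\varepsilon x-J_\mu x\|\le(\mu-1)\|T^\varepsilon J_\mu x-TJ_\mu x\|.$$
The flows converge by Gronwall's inequality, and the estimate passes to the limit. □

**Theorem 3.3** *Let $X$ be rotation-free and $\lambda\in(0,1)$. There is $C=C(X,\lambda)$ with the following property. If $K$ is closed and convex with nonempty interior and $T:K\to K$ is $\lambda$-averaged, then every orbit $x_n=T^nx_0$ satisfies*
$$\sum_{i<n}\|x_{i+1}-x_i\|\le C\operatorname{diam}\{x_0,\dots,x_n\}. \tag{3.7}$$
*If $F(T)\ne\emptyset$, the total length is at most $2C\operatorname{dist}(x_0,F(T))$, and $\|x_n-Tx_n\|=o(1/n)$.*

*Proof* Fix an integer $q$ with $q(1-2a)\ge2$.

**Step 1** Compare two consecutive scales.

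We show that, if $h,R\ge2$ are powers of two and $n\ge hR^{q+4}$, then
$$\frac{\|x_{n+h/2}-x_n\|}{h/2}\le\frac{\|x_h-x_0\|}{h}+\frac{C\delta_0}{R}. \tag{3.8}$$
If $h<R^{q+3}$, then $n\ge h^2R$, and (3.8) follows from Lemma 2.5.

Otherwise put $m=R^q$, $\mu=h/m$, $j=m^2R$ and $n'=j\mu=hR^{q+1}$. The points $y_i=S_\mu(i\mu)x_0$ form an orbit of a $(1-e^{-1})$-averaged mapping, with first step at most $\mu\delta_0$. Lemma 2.5, with lag $m$ and time $j$, gives
$$\|y_{j+m/2}-y_j\|\le\tfrac12\|y_m-y_0\|+Ch\delta_0/R.$$
Moreover,
$$\frac{\sqrt{n'}}h\le\frac1R,\qquad\frac{\mu^{1-a}(n')^a}h=R^{q(2a-1)+a}\le\frac1R.$$
By Lemma 3.2, the points $y_m$, $y_j$ and $y_{j+m/2}$ lie within $Ch\delta_0/R$ of $x_h$, $x_{n'}$ and $x_{n'+h/2}$, respectively. This proves (3.8) at time $n'$, and hence at all later times.

**Step 2** Compare a single step with a long chord.

Let $h$ be a power of two. Apply (3.8) successively with
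$$h_i=2^{-i}h,\qquad R_i=R\,2^{\lfloor i/(2q+8)\rfloor},\qquad 0\le i<\log_2h,$$
restarting the orbit each time. The total waiting time is $\sum h_iR_i^{q+4}\le4hR^{q+4}$. The total error is at most $C(4q+16)\delta_0/R$.

Fixing a large $R$, we obtain an integer $L=L(X,\lambda)$ such that
$$\delta_{i+Lh}\le\frac{\|x_{i+h}-x_i\|}{h}+\frac{\delta_i}4 \tag{3.9}$$
for all $i\ge0$ and all powers of two $h$.

**Step 3** Bound the length by a sum of diameters.

Fix $n\ge1$ and assume $\delta_0>0$. Let $\mathcal L$ and $\Delta$ be the length and the diameter in (3.7). For $l\ge0$, consider the interval of indices
$$I_l=\{i<n:2^{-l-1}\delta_0<\delta_i\le2^{-l}\delta_0\}.$$
Let $\Delta_l=\operatorname{diam}\{x_i:i\in I_l\}$, with $\Delta_l=0$ if $I_l$ is empty.

If $\#I_l>L$, apply (3.9) at $i=\min I_l$ with the largest power of two $h$ satisfying $Lh<\#I_l$. This gives $h2^{-l}\delta_0\le4\Delta_l$, so $\sum_{i\in I_l}\delta_i\le8L\Delta_l$. The remaining intervals contribute at most $2L\delta_0$. Therefore
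$$\mathcal L\le2L\Delta+8L\sum_l\Delta_l. \tag{3.10}$$

**Step 4** Sum the diameters.

Fix an integer $m$ and a residue class modulo $m$. Let $l_0<\dots<l_s$ be the members of this class with $I_l\ne\emptyset$. Choose $i_t\in I_{l_t}$ successively so that
$$\|x_{i_t}-x_{i_{t-1}}\|\ge\Delta_{l_t}/2\qquad(t\ge1).$$
For every $z\in K$, we have $\|x_{i+1}-z\|\le\|x_i-z\|+\|z-Tz\|$. If $k\ge t+2$, then $\delta_{i_k}\le2^{1-m}\delta_{i_{t+1}}$, and so
$$\|x_{i_{t+1}}-x_{i_k}\|\le\|x_{i_t}-x_{i_k}\|+2^{1-m}\sum_{i_t\le i<i_{t+1}}\delta_i.$$
This inequality is trivial for $k=t+1$. Lemma 2.6, applied to the chosen points in reverse order, gives
$$\sum_t\Delta_{l_t}\le\Delta+2C_X(\Delta+2^{1-m}\mathcal L).$$
Sum over the $m$ classes and substitute into (3.10). If $32LC_Xm2^{-m}\le1/2$, the term containing $\mathcal L$ can be absorbed, and (3.7) follows.

If $p\in F(T)$, the orbit stays in the ball with centre $p$ and radius $\|x_0-p\|$. This gives the bound on the total length. Finally, a summable nonincreasing sequence is $o(1/n)$. □

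We next include inertia.

**Theorem 3.4** *Let $X$ be rotation-free, and let $\lambda\in(0,1)$ and $\theta\in[0,1)$ satisfy (1.6). There is $C=C(X,\lambda,\theta)$ such that, for every nonexpansive $N:X\to X$ with $F(N)\ne\emptyset$ and all $x_0,x_1\in X$, the sequence (1.2) satisfies*
$$\sum_{n\ge1}\|x_{n+1}-x_n\|\le C\big(\operatorname{dist}(x_1,F(N))+\|x_1-x_0\|\big).$$
*It converges to a fixed point of $N$, and both $\|x_{n+1}-x_n\|$ and $\|x_n-Nx_n\|$ are $o(1/n)$.*

*Proof* For $\theta=0$, apply Theorem 3.3. Let $\theta>0$. By (1.6), the polynomial
$$z^2-(1-\lambda)(1+\theta)z+(1-\lambda)\theta$$
has positive real roots $\rho$ and $\sigma$. Both lie in $(0,1)$, because $\rho\sigma<1$ and $(1-\rho)(1-\sigma)=\lambda$. From $1/\rho+1/\sigma=1+1/\theta$ we get
$$\kappa:=\theta(1-\sigma)/\sigma=1-\theta/\rho\in(0,1).$$

Set $u_n=(x_n-\sigma x_{n-1})/(1-\sigma)$. Then (1.2) becomes
$$\begin{cases}u_{n+1}=\rho u_n+(1-\rho)N(\kappa u_n+(1-\kappa)x_n),\\ x_{n+1}=\sigma x_n+(1-\sigma)u_{n+1}.\end{cases}$$
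Let $\mathbf T$ be the map $(u_n,x_n)\mapsto(u_{n+1},x_{n+1})$ on $X\times X$ with the maximum norm. For $m=\min\{\rho,\sigma\}$, the mapping $\mathbf T-mI$ is $(1-m)$-Lipschitz. Thus $\mathbf T$ is $(1-m)$-averaged. It fixes $(p,p)$ for each $p\in F(N)$.

By Lemma 2.2, Theorem 3.3 applies to $\mathbf T$. This gives the length bound, convergence and the rate of the steps. The remaining claims follow from
$$\lambda(Ny_n-y_n)=x_{n+1}-x_n-\theta(x_n-x_{n-1})$$
and $\|x_n-Nx_n\|\le\|y_n-Ny_n\|+2\|x_n-y_n\|$. □

The condition on $X$ is necessary.

**Theorem 3.5** *Suppose that $X$ is not rotation-free. For all $\lambda\in(0,1)$ and $\theta\in[0,1)$, there are a nonexpansive $N:X\to X$ with $F(N)=\{0\}$ and initial points $x_0=x_1$ such that (1.2) satisfies*
$$\sum_n\|x_{n+1}-x_n\|^s=\infty\qquad\text{for every }s\in(0,2).$$

*Proof* It suffices to construct $N$ on the Euclidean plane $\mathbb C$ and compose it with the norm-one projection.

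**Step 1** Construct the mapping.

Define
$$r_1=1,\qquad\psi_1=(1-\theta)^2/100,\qquad r_{k+1}=\psi_kr_k,\qquad\psi_{k+1}=r_{k+1}^{\,k+1}.$$
Then $\psi_{k+1}\le\psi_k^2$. Let $G_k$ be the resolvent of the maximal monotone operator $g\mapsto ig/\psi_k+r_{k+1}\partial|\cdot|(g)$. Each $I-G_k$ is nonexpansive. Hence so is $N=I-G$, where $G=\sum_{k\ge1}2^{-k}G_k$.

We have $G_kz=0$ exactly when $|z|\le r_{k+1}$. Otherwise $g=G_kz$ satisfies
$$|z|^2=(|g|+r_{k+1})^2+|g|^2/\psi_k^2,\qquad\langle g,z\rangle=|g|^2+r_{k+1}|g|.$$
In particular, $|G_kz|\le\psi_k|z|$ for all $z$, and $\langle Gz,z\rangle>0$ for $z\ne0$. So $F(N)=\{0\}$. By monotonicity along rays, $|Gz|$ is bounded away from zero outside each neighbourhood of $0$.

Let $r_k/5\le|z|\le r_k$. Then $G_jz=0$ for $j<k$, and $|G_kz|\ge\psi_kr_k/20$. The terms with $j>k$ contribute at most $2^{-k}\psi_k^2r_k$ to $|Gz|$. Hence
$$2^{-k}\psi_kr_k/40\le|Gz|\le\psi_kr_k,\qquad\langle Gz,z\rangle\le3\psi_k^2r_k^2. \tag{3.11}$$

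**Step 2** Show that the iterates cannot skip these annuli.

Start from $x_0=x_1=1$. Put $v_n=x_n-x_{n-1}$ and $u_n=x_n+\theta v_n/(1-\theta)$. Then
$$v_{n+1}=\theta v_n-\lambda Gy_n,\qquad u_{n+1}=u_n-\frac{\lambda Gy_n}{1-\theta},\qquad y_n=u_n-\frac{\theta^2v_n}{1-\theta}.$$
We claim that $|v_n|\le(1-\theta)|u_n|/10$. This holds for $n=1$. If it holds for $n$, then
$$|y_n-u_n|\le|u_n|/10,\qquad|u_{n+1}-u_n|\le0.011(1-\theta)|u_n|. \tag{3.12}$$
Also $|v_{n+1}|\le\frac{1-\theta}{10}\big(1-0.89(1-\theta)\big)|u_n|$, which proves the claim for $n+1$. Thus (3.12) always holds.

**Step 3** Estimate the time spent in each annulus.

Suppose that $\sum|v_n|^s<\infty$ for some $s\in(0,2)$. Then $\sum|Gy_n|^s<\infty$, so $y_n\to0$ and $u_n\to0$.

For large $k$, let $n_1$ be the first index with $|u_{n_1}|\le r_k/4$. Let $n_0$ be the last earlier index with $|u_{n_0}|\ge r_k/2$. By (3.12), estimate (3.11) applies to $y_n$ for $n_0\le n<n_1$. For these indices,
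$$|v_n|\le\theta^{n-n_0}r_k+C\psi_kr_k$$
and
$$|u_n|^2-|u_{n+1}|^2\le\frac{2\lambda}{1-\theta}\langle Gy_n,u_n\rangle\le C\big(\psi_k^2r_k^2+\psi_kr_k|v_n|\big).$$
Summation gives $3/16\le C(n_1-n_0)\psi_k^2+C\psi_k$. Hence $n_1-n_0\ge c\psi_k^{-2}$ for large $k$, with $c>0$ independent of $k$. Since $2^{-k}\ge r_k$ and $\psi_k=r_k^k$, estimate (3.11) yields
$$\sum_n|Gy_n|^s\ge c'\psi_k^{s-2}r_k^{2s}=c'r_k^{k(s-2)+2s}\longrightarrow\infty,$$
a contradiction. □

Theorems 3.4 and 3.5 combine into the following characterization.

**Corollary 3.6** *Let $X$ be finite-dimensional, and fix $\lambda\in(0,1)$ and $\theta\in[0,1)$ satisfying (1.6). Consider all sequences (1.2) generated by nonexpansive mappings $N:X\to X$ with a fixed point. The following are equivalent:*

(i) *$X$ is rotation-free.*

(ii) *Each sequence has finite length.*

(iii) *Each sequence satisfies $\|x_{n+1}-x_n\|=o(1/n)$.*

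(iv) *Each sequence satisfies $\sum\|x_{n+1}-x_n\|^s<\infty$ for some $s\in(0,2)$.*

*Example 3.7* Polyhedral spaces are rotation-free, and so is every non-Euclidean normed plane. For $1<p<\infty$, the range of a norm-one projection in $\ell_p^d$ is isometric to some $\ell_p^k$ (Ando 1966). Hence $\ell_p^d$ is rotation-free for every $p\in[1,\infty]\setminus\{2\}$. In all these spaces, the choice $\lambda=1/2$ allows $0\le\theta\le3-2\sqrt2$.

*Remark 3.8* Suppose that $X$ contains no Euclidean plane at all, as is the case for polyhedral norms. Then we can apply Theorem 3.3 in the affine hull of $K$. So (1.1) has finite length for every nonexpansive self-mapping, with a fixed point, of any closed convex set. Conversely, if $X$ contains a Euclidean plane, Theorem 3.5 gives a counterexample with $K$ equal to that plane.

## 4 Applications

### 4.1 Inclusion and fixed point problems

For an $m$-accretive operator $B$ on $X$, the resolvent $J_r^B$ is nonexpansive and everywhere defined. The fixed points of $J_r^B(I-rA)$ are the zeros of $A+B$.

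**Theorem 4.1** *Let $X$ be strictly convex and rotation-free, for instance $X=\ell_p^d$ with $1<p<\infty$ and $p\neq2$. Let $T:X\to X$ be nonexpansive, let $B$ be $m$-accretive, and let $A:X\to X$ and $r>0$ be such that $I-rA$ is nonexpansive. Suppose that*
$$\Sigma=F(T)\cap(A+B)^{-1}(0)\ne\emptyset.$$
*Run (1.4) with the constant parameters $r$, $\alpha,\beta\in(0,1)$ and $\theta\in[0,1)$, where $4\theta\le\alpha\beta(1+\theta)^2$. Then $\{x_n\}$ has finite length, so (1.5) holds. It converges to a point of $\Sigma$, and $\|x_{n+1}-x_n\|=o(1/n)$.*

*Proof* Put $V=J_r^B(I-rA)$ and
$$\Phi=(\beta I+(1-\beta)V)(\alpha I+(1-\alpha)T).$$
Then $x_{n+1}=\Phi y_n$ and $\Sigma\subset F(\Phi)$. The mapping $\Phi-\alpha\beta I$ is $(1-\alpha\beta)$-Lipschitz, so Theorem 3.4 applies with $\lambda=1-\alpha\beta$.

Let $q\in F(\Phi)$ be the limit, let $p\in\Sigma$, and set $z=\alpha q+(1-\alpha)Tq$. Then $\|q-p\|\le\|z-p\|\le\|q-p\|$. Strict convexity gives $Tq=q$. Hence $z=q$, and $Vq=q$. □

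*Remark 4.2* With $A=B=0$, the example of Theorem 3.5 is an instance of (1.4). In a Hilbert space of dimension at least two, (1.5) can therefore fail for each constant $\theta\in(0,1)$, even for single-valued nonexpansive $T$.

### 4.2 Unrelaxed iterations

Without averaging, the iterates need not converge. In a rotation-free space they approach a finite cycle.

**Lemma 4.3** *Let $X$ be rotation-free. There is $C_0=C_0(X)\ge1$ with the following property. If $g:X\to X$ is nonexpansive, has a fixed point and preserves distances on $g(X)$, then*
$$\operatorname{dist}(z,F(g))\le C_0\|z-gz\|\qquad(z\in X).$$

*Proof* Let $S(t)$ be the semigroup of Lemma 2.4 for $g$, and let $v(t)$ be the speed of $S(t)z$. Since $I-g$ is $2$-Lipschitz,
$$\|S(t)x-x\|\ge(t-t^2)\|x-gx\|.$$
Theorem 3.3 for $S(1/2)$ therefore gives
$$m\,v(m)\le C\operatorname{diam}\{S(t)z:0\le t\le m\}\qquad(m\in\mathbb N).$$
In particular, $v(m)=O(1/m)$.

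For integers $n\ge m\ge1$, the sets $\{gz,\dots,g^mz\}$ and $\{g^{n+1}z,\dots,g^{n+m}z\}$ are isometric. Applying Lemma 2.4 to both shows that the diameter above is at most $m\,v(n)+C\sqrt n\,v(0)$. Hence
$$v(m)\le Cv(n)+C\frac{\sqrt n}{m}v(0).$$
Iterate this along $m_{i+1}=\lceil m_i^{3/2}\rceil$, with $m_0\ge2$. Since $C^iv(m_i)\to0$,
$$v(m_0)\le2v(0)\sum_{i\ge0}C^{i+1}m_i^{-1/4}\le v(0)/2$$
for a large $m_0$ depending only on $X$. The speed thus halves in every interval of length $m_0$. The trajectory converges to a fixed point within distance $2m_0v(0)$ of $z$. □

**Theorem 4.4** *Let $X$ be rotation-free. If $T:X\to X$ is nonexpansive and has a fixed point, then every orbit of $T$ converges to a periodic orbit. The period is bounded by a constant depending only on $X$.*

*Proof* By the Arzelà–Ascoli theorem, the locally uniform limits of subsequences of $\{T^n\}$ form a nonempty compact semigroup. It contains an idempotent $\Pi=\lim T^{n_i}$, which commutes with $T$.

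Let $Y=\Pi(X)$. Since $T^{n_i}y\to y$ for $y\in Y$, the mapping $T:Y\to Y$ preserves distances. Also, $\|T^nx-T^n\Pi x\|$ is nonincreasing and tends to zero along $n_i$. It therefore suffices to bound the cardinality of the orbit of a point $x\in Y$.

Put $\varepsilon=1/(4C_0)$. Choose $m\ge2$ such that every subset of $X$ of diameter $s$ is a union of $m$ sets of diameter at most $\varepsilon s$. Suppose that the orbit contains $m^r$ distinct points. Repeated subdivision gives $r$ nested finite subsets with positive diameters $s_i$ satisfying $s_{i+1}\le\varepsilon s_i$. Because $T$ preserves distances on $Y$, there are $l_i\ge1$ and unit vectors $u_i$ with
$$T^{l_i}x-x=s_iu_i.$$

Let $i<j$. Lemma 4.3, applied to $g=T^{l_j}\Pi$ and $z=T^{l_i}x$, gives $q\in F(g)\subset Y$ with $\|q-z\|\le C_0s_j\le s_i/4$. Write $q-x=\rho u$ with $\|u\|=1$. Then $\rho\ge s_j$ and $\|u-u_i\|\le1/2$. Moreover,
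$$\rho=\|q-T^{l_j}x\|=\|\rho u-s_ju_j\|\le\rho-s_j+s_j\|u-u_j\|.$$
Thus $\|u-u_j\|\ge1$, and so $\|u_i-u_j\|\ge1/2$. A volume comparison gives $r\le5^d$. The orbit is therefore finite, of bounded cardinality. It is periodic because $T$ is injective on $Y$. □

If $X$ is not rotation-free, an irrational rotation composed with the norm-one projection shows that this conclusion fails.

## 5 Conclusion

In finite dimensions, and for constant parameters satisfying (1.6), a Euclidean plane complemented with norm one is the only obstruction to finite length of the inertial Krasnosel'skii–Mann iteration. Without such a plane, every nonexpansive self-mapping of the space with a fixed point gives summable steps of order $o(1/n)$. With one, no summability exponent below $2$ can be guaranteed. The same condition decides whether the unrelaxed orbits of all such mappings approach periodic orbits.

We do not claim that the range (1.6) is optimal. Explicit constants, variable parameters, multivalued quasi-nonexpansive mappings and the shrinking projection variant of (1.4) are not treated here.
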